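# Adaptive Stochastic Optimization with Implicit Priors: A PSPACE Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Hsu and Lee approximate adaptive stochastic optimization by solving a sequence of deterministic problems. Even when these are solved exactly, their guarantee loses a factor $\log_K Q$ under the *marginal likelihood rate bound* and $\log G$ under the *marginal likelihood bound*. We prove that, for every $\epsilon>0$, approximation within the $(1-\epsilon)$-th power of either factor is PSPACE-hard, on sets and on paths. The hard instances have three possible observations and a uniform prior on exponentially many scenarios, yet every likelihood is computable in polynomial time. The objective can be version space reduction or two-class Gibbs error. Consequently, an NP oracle cannot improve the exponent unless the polynomial hierarchy collapses, and polynomial-size policies cannot improve it unless PSPACE = MA. For observable pointwise submodular objectives with computable likelihoods, which include the hard instances, we give a polynomial-time planner that attains exponent one, with an extra polylogarithmic factor on paths.

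## 1 Introduction

A robot that must identify its surroundings faces two difficulties. It has to choose a short route through informative locations, and it has to anticipate how its readings will change the rest of the route. Suppose we remove the first difficulty by giving the robot an exact solver for every problem in NP. How well can it plan?

The *Recursive Adaptive Coverage* (RAC) algorithm of Lim, Hsu and Lee [17] makes this question concrete. RAC predicts the most likely observations, solves a deterministic covering problem, and replans. Its approximation ratio is the ratio of the deterministic solver times the depth of the recursion. The depth is $O(\log_K Q)$ under the marginal likelihood rate bound (MLRB) and $O(\log G)$ under the marginal likelihood bound (MLB). Here $Q$ is the goal value, and $K$ and $G$ are the constants in the two conditions. Hardness of set cover and group Steiner tree explains why the first factor is present. It says nothing about the second, since an exact solver disposes of those problems in one call.

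We show that the second factor is nearly optimal. With an implicitly described prior, approximation within $(\log_K Q)^{1-\epsilon}$ or $(\log G)^{1-\epsilon}$ is PSPACE-hard (Theorem 1). The result holds with $K=2$ for the two objectives used in the experiments of [17], version space reduction and Gibbs error. The MLB result holds even with $Q=1$. Inference in our instances requires only Gaussian elimination, so the difficulty lies entirely in planning.

An implicit prior is necessary for such a result unless PSPACE = NP: when the scenarios are listed, an optimal policy is a tree of polynomial size. Implicit priors also arise in [17], where noise is handled by creating one scenario for each observation vector.

The main obstacle in the proof is that an observation commits the agent to nothing. An agent with a large budget can try a move, look at the response, and then try another. We encode an interactive proof so that such retries are useless, and make the observations along an accepting transcript reveal a secret.

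We also give a matching planner for objectives whose value and completion the agent can observe (Theorem 2). On this class it replaces the product $\log Q\log_K Q$ in the bounds of [17] by a sum. For fixed $K$, the exponent of $\log Q$ thus falls from two to one, and any smaller exponent is PSPACE-hard to achieve.

## 2 Related Work

Version space reduction and Gibbs error are adaptive submodular [11, 12], so on sets the greedy policy has ratio $4(1+\ln Q)$ [1]. For an explicit list of $m$ scenarios, pointwise submodular objectives admit ratio $O(\log Qm)$ on sets [13, 19] and $O((\log|X|)^{2+\epsilon}\log Qm)$ on paths [19], where $X$ is the set of locations. Our planner combines the product objective used in [13] with the most-likely-path argument of [14, 17]. Its guarantee does not depend on $m$. We include it to establish the tightness of the lower bound, which is our main result.

The standard lower bounds come from problems in NP. Reductions from set cover give $\Omega(\log Q)$ for decision trees [6], and reductions from group Steiner tree give nearly squared-logarithmic hardness on paths [14, 15]. Golovin and Krause [11] exclude ratio $|X|^{1-\epsilon}$ for general objectives, outside the adaptive submodular class, unless the polynomial hierarchy collapses. Without the gates defined in Section 4, our Gibbs error problem is a form of the nearest codeword problem. Song recently proved that problem NP-hard to approximate within a nearly linear factor; see [9]. This gives polynomial NP-hardness gaps for linear tests, but again an NP oracle solves the instances. We do not use that theorem.

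PSPACE-hardness is classical for partially observable planning [20] and for approximating games against nature [8], where moves are irrevocable. Closest to our setting, Loff and Milovanov [18] prove that computing the exact decision tree depth of a circuit is PSPACE-hard. We are not aware of a published PSPACE-hardness gap for expected-cost adaptive submodular cover.

Our reduction uses the interactive proof for PSPACE [21, 22]. Its resistance to retries follows the ideas of state-restoration and round-by-round soundness [3, 5]. We also borrow the Benaloh–Rudich secret sharing scheme for connectivity (see [2]), conditional disclosure of secrets [10], and the secret fingerprints of space-bounded verifiers [7]. Secret sharing appears in a hardness proof for learning in [16]. Affine checks on an interactive proof are used for a different PSPACE-hardness result in [24].

## 3 Preliminaries

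Let $X$ be a set of locations and $O$ a set of observations. A *scenario* $\phi:X\to O$ is drawn from a prior $p$, and a visit to $x$ reveals $\phi(x)$. A *history* $\psi$ is a partial map from $X$ to $O$. Its likelihood $p(\psi)$ is the probability that $\phi$ extends it.

The objective $f(S,\phi)$ takes values in $\{0,\dots,Q\}$, vanishes at $S=\emptyset$, and is monotone and submodular in $S$ for every $\phi\in O^X$. We call $f$ *observable* if $f(S,\phi)$ depends only on the restriction of $\phi$ to $S$, and $f(X,\phi)=Q$ throughout the support of $p$. All objectives in this paper are observable; [17] also considers others. We write $f(\psi)$ for the value of a history and $R(\psi)=Q-f(\psi)$ for its residual.

A policy chooses an unvisited location from the history so far. It *covers* $f$ if it always stops with $R(\psi)=0$. On *sets*, its cost is the sum of the positive costs $c(x)$ of the visited locations. On *paths*, its cost is the distance traveled from a starting point in a metric. We write $C(\pi)$ for expected cost and $\pi^*$ for an optimal covering policy. A *planner* is an algorithm that computes the next location from the instance and the history. It has ratio $\alpha$ if its policy $\pi$ covers $f$ and $C(\pi)\le\alpha C(\pi^*)$.

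For observable objectives, the two conditions of [17] read as follows, for histories of positive likelihood.

- **MLRB**, with $K>1$: if $\psi'$ extends $\psi$ and $p(\psi')\le p(\psi)/2$, then $R(\psi')\le R(\psi)/K$.
- **MLB**: $R(\psi)\le G\,p(\psi)$.

Logarithms are to base two unless marked otherwise.

## 4 Classes of Instances

Our scenarios are indexed by a uniformly random hypothesis $z\in\mathbb F_2^n$, and $O=\{0,1,\bot\}$. There are three kinds of location.

- A *plain* location shows one coordinate of $z$. All $n$ of these are present, so distinct hypotheses give distinct scenarios.
- A *gated* location has affine forms $\gamma$ and $\eta$. It shows $\eta(z)$ if $\gamma(z)=0$, and $\bot$ otherwise.
- A *keyed* location has a key $\sigma\in\mathbb F_2^w$ and an affine form $\eta$. It shows $\eta(z)$ if $\tau(z)=\sigma$, and $\bot$ otherwise. The linear map $\tau:\mathbb F_2^n\to\mathbb F_2^w$, called the *secret*, is common to all keyed locations, and $2^w\le|X|$.

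An instance is described by listing the coefficients of these maps and the costs or distances.

**Proposition 1.** *The likelihood of every history is computable exactly in time polynomial in this description.*

We consider four families of instances.

**(a) Gibbs error.** There are no keyed locations. A nonzero linear form divides the hypotheses into two classes. The objective counts the pairs from different classes in which at least one member has been ruled out. Covering it means determining the class.

**(b) Version space reduction.** The objective is the number of hypotheses ruled out, capped at $2^n-1$. Covering it means identifying $z$.

**(c) Search.** Let $h(\psi)$ count the visited keyed locations whose observation is not $\bot$. The objective is $\min\{1,h(\psi)\}$.

**(d) Search with a visit limit.** For some $2\le Q\le|X|$, the objective is $\min\{Q,|\psi|+Qh(\psi)\}$.

**Proposition 2.** *These objectives are observable, pointwise monotone submodular, and computable in polynomial time. They satisfy MLRB and MLB with the constants listed in Table 1.*

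**Table 1.** The four families. The last column defines the depth parameter $\Lambda$. A dash marks a condition that we do not use.

| Family | $Q$ | $K$ | $G$ | $\Lambda$ |
|---|---|---|---|---|
| (a) Gibbs error | $4^{n-1}$ | $2$ | $Q$ | $\log Q$ |
| (b) Version space | $2^n-1$ | $2$ | $Q+1$ | $\log Q$ |
| (c) Search | $1$ | – | $2^n$ | $\log G$ |
| (d) Limited search | at most $\lvert X\rvert$ | $Q/(Q-1)$ | – | $\log_K Q$ |

Families (c) and (d) isolate the recursion depth: in their hard instances, $\log Q$ is negligible compared with $\Lambda$.

## 5 Construction and Algorithm

All proofs are in the supplementary material.

### 5.1 Hiding a Secret behind an Interactive Proof

Let $F$ be a closed quantified Boolean formula of length $v\ge2$, in prenex conjunctive normal form. Choose a power of two $D\ge v$, and put $W=D^3$ and $w=\log W$.

We first express $F$ as a game. In round $j$, a prover chooses a symbol $a_j\in A=\{0,1\}^2$ and then receives a challenge $r_j\in\mathbb F_2^w$. A *transcript* is a sequence of such pairs.

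**Proposition 3.** *In time polynomial in $v$ and $W$, one can compute integers $1\le N,L\le(vw)^{O(1)}$ and maps $e_j:A\times\mathbb F_2^w\to\mathbb F_2^L$, for $1\le j\le N$, with the following properties. Define the error of a complete, $N$-round transcript as $E=\sum_je_j(a_j,r_j)$.*

1. *If $F$ is true, the prover has a strategy that gives $E=0$ for all challenges.*
2. *If $F$ is false, there is a set of "doomed" transcripts that contains the empty transcript. Every complete doomed transcript has $E\ne0$. For each incomplete doomed transcript and each next symbol, at most $v$ challenges give an extension that is not doomed.*

**The graph.** The game tree is exponentially large, so we use a graph that remembers only the last challenge. Its nodes are a root in layer $0$ and the pairs $(j,u)$ with $1\le j\le N$ and $u\in\mathbb F_2^w$. A *move* is a pair $\mu=(\nu,a)$, where $\nu$ is a node in some layer $j-1<N$ and $a\in A$. Each move has a hidden challenge $r_\mu$ and is an edge from its tail $\nu$ to its head $(j,r_\mu)$. A path from the root therefore spells a transcript.

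**The labels.** The secret $\tau$ and the challenges $r_\mu$ are variables with values in $\mathbb F_2^w$. For each $y\in\mathbb F_2^w$ we introduce a *sheet* of further variables with values in $\mathbb F_2^w$:

- coefficients $k_{y,1},\dots,k_{y,L}$, which define the linear map $k_y(e)=\sum_\ell e[\ell]\,k_{y,\ell}$ on $\mathbb F_2^L$;
- a mask $M_y(\nu)$ for each node, except that $M_y(\text{root})=0$ and $M_y(N,y)=\tau$;
- pads $s_{y,\mu,r,i}$ for each move $\mu$, each $r\in\mathbb F_2^w$, and $1\le i<w$.

For a move $\mu=(\nu,a)$ into layer $j$ and a candidate challenge $r$, define

$$\lambda_y(\mu,r)=M_y(\nu)+M_y(j,r)+k_y\big(e_j(a,r)\big),\qquad s_{y,\mu,r,w}=\lambda_y(\mu,r)+\sum_{i<w}s_{y,\mu,r,i}.\tag{1}$$

The $w$ *shares* $s_{y,\mu,r,i}$ sum to the *label* $\lambda_y(\mu,r)$. Along a path from the root to $(N,y)$ the masks telescope:

$$\sum_{\mu\text{ on the path}}\lambda_y(\mu,r_\mu)=\tau+k_y(E).\tag{2}$$

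Each final node has its own sheet. This prevents the agent from combining failed attempts to cancel their errors.

**The locations.** For all $y,\mu,r$ and all $i,b\in\{1,\dots,w\}$, create a location $(y,\mu,r,i,b)$. It shows bit $b$ of $s_{y,\mu,r,i}$ if $r_\mu[i]=r[i]$, and $\bot$ otherwise. Its observation depends on at most $L+w+2$ variables.

**The prior.** Independent variables would make $\log Q$ much larger than $D$, so we use limited independence. Let $t=D(L+w+2)+1$. Take the smallest field $\mathbb F_{2^\kappa}$ large enough to assign a distinct point to each variable and leave $t$ further points, called *plain points*.

Let $\theta$ be a uniformly random polynomial of degree less than $t$ over this field. The hypothesis $z\in\mathbb F_2^n$, with $n=t\kappa$, lists the values of $\theta$ at the plain points in a fixed $\mathbb F_2$-basis. Each variable is the first $w$ bits of the value of $\theta$ at its own point. By interpolation, all variables are $\mathbb F_2$-linear in $z$, so the locations above are gated.

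Together with the plain locations, they form the *core instance*. Since $w\le\kappa=O(w)$, we have

$$4Dw\le n\le D(vw)^{O(1)},\qquad |X|\le D^9(vw)^{O(1)},\tag{3}$$

and the instance can be built in time polynomial in $v$ and $D$.

**Proposition 4.** *If $F$ is true, some policy determines $\tau$ in every scenario with at most $T=2Nw^2$ visits.*

**Proposition 5.** *Suppose $F$ is false. Let a possibly randomized policy make at most $D$ visits in the core instance and then output a set $Y\subseteq\mathbb F_2^w$ with $|Y|\le\ell$. Then $\mathbb P[\tau\in Y]\le\ell/W+2/D$.*

### 5.2 A Matching Planner

The planner works with the potential $\Gamma(\psi)=R(\psi)p(\psi)$. On paths it uses the following result of Calinescu and Zelikovsky [4], in the form stated in [23, Section 2]. Given a monotone submodular function $g$ with $g(\emptyset)=0$, one can find in polynomial time a tour through the starting point whose value per unit length is within a factor $\rho=O((\log|X|)^{2+\epsilon})$ of the best, for any fixed $\epsilon>0$. On sets we take the best single location in place of a tour, and $\rho=1$.

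**Algorithm 1.** Start with $\psi=\emptyset$. While $R(\psi)>0$, perform the following round.

1. Extend $\psi$ to $\bar\phi\in O^X$ by assigning each unvisited location its most likely observation given $\psi$.
2. Let $\psi_S$ be the restriction of $\bar\phi$ to $\operatorname{dom}(\psi)\cup S$, and define $g(S)=1-\Gamma(\psi_S)/\Gamma(\psi)$.
3. Start with $S=\emptyset$. While $g(S)<1/4$, add to $S$ a tour that maximizes the gain in $g$ per unit cost to within a factor $\rho$.
4. Traverse the chosen tours and add the actual observations to $\psi$.

## 6 Analysis

**Theorem 1.** *Fix $0<\epsilon<1$ and one of the four families in Table 1, on sets or on paths. Given an instance and a number $B$, it is PSPACE-complete under polynomial-time many-one reductions to distinguish between the following cases:*

1. *some covering policy costs at most $B$ in every scenario;*
2. *every covering policy has expected cost greater than $\Lambda^{1-\epsilon}B$.*

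*The hard instances satisfy $|X|\le\Lambda^{10}$. On sets, those of families (a), (c) and (d) have unit costs. On paths, the metric is a star.*

**Theorem 2.** *Assume that $f$ is integer-valued, observable and pointwise monotone submodular, and that $f(\psi)$ and $p(\psi)$ are computable in polynomial time. Then Algorithm 1 is a polynomial-time planner, with ratio*

$$O\big(\rho\,(1+\log Q+\log_KQ)\big)\ \text{ under MLRB},\qquad O\big(\rho\,(1+\log G)\big)\ \text{ under MLB}.$$

*Here $\rho=1$ on sets, and $\rho=O((\log|X|)^{2+\epsilon})$ on paths for any fixed $\epsilon>0$.*

In each family, Theorem 2 gives ratio $O(\rho\Lambda)$. On the hard instances $\rho$ is polylogarithmic in $\Lambda$, so the two theorems agree on the exponent of $\Lambda$ in both domains.

The next proposition shows why Theorem 1 has an $\epsilon$.

**Proposition 6.** *For family (a) on sets with unit costs, and any integer $k\ge1$, there is a planner with ratio $1+n/k$ and running time $|X|^{O(k)}$.*

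Thus ratios of the form $\Lambda^{1-o(1)}$ are attainable in subexponential time for this family.

## 7 Application: Exact Solvers and Learned Policies

One might try to improve RAC by using an integer programming solver, either for its tours or for a larger lookahead problem. One might also train a compact policy offline, with no limit on training time. NP-hardness does not limit either approach, but our reduction limits both.

Fix $\epsilon\in(0,1)$, a constant $\beta\ge0$, one family from Table 1, and either sets or paths. Put $\alpha=(\log|X|)^\beta\Lambda^{1-\epsilon}$.

**Corollary 1.** *If a randomized polynomial-time planner with an oracle $\mathcal A$ has ratio $O(\alpha)$ on the family, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal A}$. In particular, no such planner with an NP oracle exists unless the polynomial hierarchy collapses.*

**Corollary 2.** *If every instance of the family has a covering policy of ratio $O(\alpha)$ whose next location is computed by a Boolean circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.*

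The circuit in Corollary 2 may depend arbitrarily on the instance. Since families (a) and (b) are adaptive submodular, both corollaries also apply to minimum-cost adaptive submodular cover with implicit priors.

## 8 Conclusion

For observable objectives with implicit, tractable priors, the recursion depth of RAC has the right exponent. A ratio proportional to that depth is attainable in polynomial time, up to the routing factor, while any smaller power of it is PSPACE-hard.

Two questions remain. Our construction uses a third observation to keep inference linear, and we do not know whether two suffice. Also, the gap is nearly linear in $\Lambda$ but only a small power of $|X|$. We do not know whether ratio $|X|^{1-\epsilon}$ is PSPACE-hard for these families.

# Supplementary Material

## S.1 Proofs for the Classes of Instances

*Proof of Proposition 1.* An observation at a plain or gated location imposes at most two affine equations on $z$. Once the value of $\tau(z)$ is fixed, an observation at a keyed location is either impossible, vacuous, or one more affine equation. For each of the $2^w\le|X|$ values of $\tau(z)$, count the solutions by Gaussian elimination. Add the counts and divide by $2^n$. ∎

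*Proof of Proposition 2.* For fixed $\phi\in O^X$, each objective is a coverage function or a nonnegative modular function, possibly capped at a constant. It is therefore monotone and submodular. It depends only on the history and reaches $Q$ when all locations are visited. Proposition 1, applied also with the class equation added, gives computability.

Let $V(\psi)$ be the set of consistent hypotheses, so that $|V(\psi)|=2^np(\psi)$.

In family (a), $V(\psi)$ is an affine subspace, and the class is either constant or balanced on it. Hence $R(\psi)$ is either $0$ or $|V(\psi)|^2/4=Qp(\psi)^2$. Both conditions follow, since a residual of zero stays zero.

In family (b), $R(\psi)=|V(\psi)|-1\le2^np(\psi)$. Halving $|V(\psi)|$ at least halves this residual.

In family (c), every history of positive likelihood has $p(\psi)\ge2^{-n}$, and $R(\psi)\le1$.

In family (d), a drop in likelihood requires a new visit. Thus $R(\psi')\le\max\{0,R(\psi)-1\}\le(1-1/Q)R(\psi)$. ∎

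## S.2 The Game

*Proof of Proposition 3.* We use the protocol of [21, 22] over the field $\mathbb F_W$, identified with $\mathbb F_2^w$.

The protocol has polynomials $P_0,\dots,P_J$ with $J=O(v^2)$, each of degree at most $v$ in every variable. The last is the arithmetization of the quantifier-free part of $F$, and $P_0$ is the truth value of $F$. Each $P_{i-1}$ is obtained from $P_i$ by applying, in one variable $x$, one of the operators

$$q\mapsto q(0)q(1),\qquad q\mapsto1-(1-q(0))(1-q(1)),\qquad q\mapsto(1-x)q(0)+xq(1).$$

Before stage $i$, the verifier holds a claimed value of $P_{i-1}$ at a point formed from earlier challenges. The first claim is $P_0=1$. The prover sends a univariate polynomial $q$ of degree at most $v$, purportedly $P_i$ with the variables other than $x$ fixed at that point. The verifier checks that the operator applied to $q$ yields the claimed value. It then draws a challenge $r$, sets $x=r$, and adopts $q(r)$ as the claimed value of $P_i$. It checks the final claim directly, and accepts if all checks pass.

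If $F$ is true, the honest prover is accepted for all challenges. If $F$ is false, call a sequence of stages doomed when some check has failed or the current claim is false. The empty sequence is doomed, and a complete doomed sequence is rejected. If the current claim is false and the next check passes, then $q$ differs from the true polynomial. At most $v$ challenges then make the next claim true.

To obtain the required format, let the prover send each $q$ two bits per round, padding if necessary. The challenge after the last symbol of $q$ is the challenge of that stage, and the other challenges are ignored. The verifier's decision is computed from the bits of these rounds by a circuit of $(vw)^{O(1)}$ NAND gates.

Append one round for each gate, again ignoring its challenge. The symbol $(\alpha_1,\alpha_2)$ in this round gives the claimed inputs of the gate, and its claimed output is $1+\alpha_1\alpha_2$. Impose the following equations over $\mathbb F_2$:

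- each claimed input equals the transcript bit or claimed output that feeds it;
- the claimed output of the circuit is $1$.

These equations can hold only if the verifier accepts. If it accepts, the true gate inputs satisfy them.

Each equation sets to zero a sum of terms, and each term depends on a single round. Let $L$ be the number of equations and let $e_j$ collect the terms from round $j$, with constants assigned to round $1$. The equations then say exactly that $E=0$.

Finally, call a transcript doomed if its completed stages form a doomed sequence. Its status can change only in a round that completes a stage, so both properties follow. ∎

## S.3 Learning the Secret

*Proof of Proposition 4.* Start at the root and follow the honest strategy. To make a move $\mu$, visit $(0,\mu,0,i,1)$ for $i=1,\dots,w$. The observation is $\bot$ exactly when $r_\mu[i]=1$, so these visits reveal $r_\mu$.

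After $N$ moves the path ends at some node $(N,y)$. Its error is zero, whatever the challenges were. For each move $\mu$ on the path, visit $(y,\mu,r_\mu,i,b)$ for all $i$ and $b$. None of these locations shows $\bot$, so the policy learns every label in (2). Their sum is $\tau$. The number of visits is at most $N(w+w^2)\le T$. ∎

For Proposition 5, we may fix the policy's coins and assume that it is deterministic. In the *ideal model*, replace $\theta$ by a uniformly random function on the field. The variables and the values at the plain points are then independent and uniform.

**Lemma 1.** *For a policy making at most $D$ visits, the final history and $\tau$ have the same joint distribution in the core instance as in the ideal model.*

*Proof.* Running the policy and then reading $\tau$ is an adaptive procedure that evaluates $\theta$ at no more than $D(L+w+2)+1=t$ points. Each outcome of this procedure prescribes the values at no more than $t$ distinct points. Any $t$ values of a random polynomial of degree less than $t$ are independent and uniform. Each outcome therefore has the same probability in both models. ∎

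We work in the ideal model for the rest of this section. A move $\mu$ is *opened* at the first visit to a location of the form $(y,\mu,r,i,b)$. Let $H$ be the graph on all nodes whose edges are the opened moves. The policy may open any move, including one whose tail is not reachable from the root.

Call an opening *bad* if its head is an endpoint of a previously opened move, or if it creates a path from the root whose transcript is not doomed. Call a run *good* if it has no bad opening.

**Lemma 2.** *If $F$ is false, a run is good with probability at least $1-2/D$. After a good run, every component of $H$ is a tree directed away from a single source, and every path from the root spells a doomed transcript.*

*Proof.* Initially all nodes are isolated, and the only path from the root is the empty one. An opening that is not bad attaches a previously isolated head as a new leaf. The structural claims follow by induction.

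Condition on all the randomness other than the challenges. The observations made before $\mu$ is opened depend only on the challenges of previously opened moves. Thus $r_\mu$ is uniform given those challenges.

Suppose no bad opening has occurred so far. Each earlier move has at most one endpoint in the layer of the new head, so at most $D$ values of $r_\mu$ hit an existing endpoint. For any other value, a new path from the root can only be the unique path to the tail of $\mu$, if there is one, followed by $\mu$. The path to the tail is doomed. By Proposition 3, at most $v$ values of $r_\mu$ give an extension that is not doomed.

There are at most $D$ openings. The probability of a bad one is at most $D(D+v)/W\le2/D$. ∎

**Lemma 3.** *Suppose $F$ is false. Fix all the challenges and the final history of a good run. For every $\delta\in\mathbb F_2^w$, there is an assignment to the secret, coefficients, masks and pads in which $\tau=\delta$ and every share bit displayed in that history equals zero.*

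*Proof.* We first choose the coefficients and masks in each sheet $y$ so that

$$\lambda_y(\mu,r_\mu)=0\quad\text{for every opened move }\mu.\tag{4}$$

Suppose $(N,y)$ lies in the component of the root. The root is the source of this component, so there is a path from the root to $(N,y)$. Its transcript is complete and doomed, and hence has error $E\ne0$. Choose the linear map $k_y$ with $k_y(E)=\delta$. For each node $\nu$, let $E_\nu$ be the sum of the vectors $e_j(a,r_\mu)$ along the path to $\nu$ from the source of its component. Set $M_y(\nu)=k_y(E_\nu)$.

Otherwise, set $k_y=0$. Set $M_y=\delta$ on the component of $(N,y)$ and $M_y=0$ elsewhere.

In both cases $M_y(\text{root})=0$, $M_y(N,y)=\delta$, and (4) holds.

It remains to choose the pads. By (1), any $w$ shares with the correct sum arise from a choice of pads. Consider an opened move $\mu$. For $r=r_\mu$, set all shares to zero, as (4) permits. For $r\ne r_\mu$, choose $i$ with $r[i]\ne r_\mu[i]$. Set share $i$ to $\lambda_y(\mu,r)$ and the other shares to zero. The locations of share $i$ show $\bot$, so no nonzero share is displayed. The pads of unopened moves are arbitrary. ∎

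*Proof of Proposition 5.* By Lemma 1, it suffices to consider the ideal model. Condition on all the challenges and on the final history. Together they determine $Y$ and whether the run is good.

With the challenges fixed, the locations that show $\bot$ are fixed. Every displayed share bit is linear in the vector formed by the secret, coefficients, masks and pads, and plain observations are independent of this vector. Its conditional distribution is therefore uniform on an affine subspace.

If the run is good, adding the assignment from Lemma 3 preserves this subspace and shifts $\tau$ by $\delta$. Since $\delta$ is arbitrary, $\tau$ is conditionally uniform. It lies in $Y$ with probability at most $\ell/W$. By Lemma 2, the remaining runs have probability at most $2/D$. ∎

## S.4 Hardness on Sets and Paths

We turn the core instance into a member of each family. Core locations have cost $1$.

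- For (a), the class is the first bit of $\tau$. This bit is uniform, so it is a nonzero linear form in $z$.
- For (b), add a keyed location with key $\sigma$ and form $z_i$ for every $\sigma\in\mathbb F_2^w$ and $1\le i\le n$. Each has cost $1/n$.
- For (c) and (d), add one keyed location for every $\sigma$, with constant form $1$ and cost $1$. In (d), take $Q=D$.

For paths, use a star centered at the starting point, with $x$ at distance $c(x)/2$ from the center. A path that visits each location of a set $S$ once has length between $c(S)/2$ and $c(S)$.

**Lemma 4.** *Assume $D\ge16$ and $n\le D^2/8$. The following hold for all four families, on sets and on paths. If $F$ is true, some covering policy always costs at most $B=T+1$. If $F$ is false, every policy reaches value $Q$ at cost less than $D/2$ with probability at most $1/4$.*

*Proof.* Suppose $F$ is true. Learn $\tau$ by Proposition 4, which completes (a). In the other families, visit all locations with key $\tau$. This costs $1$ and completes the task.

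Suppose $F$ is false. Stop the policy before any visit that would bring its cost on sets to $D$ or more. It suffices to show that the stopped policy reaches $Q$ with probability at most $1/4$, since a path of length less than $D/2$ has cost less than $D$ on sets.

For (a), suppose the policy determines the class with probability $\omega$. When it does not, guess the class with a fair coin. Let $Y$ be the $W/2$ secrets in the resulting class. Proposition 5 gives

$$\omega+(1-\omega)/2\le1/2+2/D,$$

so $\omega\le4/D\le1/4$.

For (b), (c) and (d), the stopped policy visits at most $D$ core locations and at most $Dn$ keyed locations. Simulate it on the core instance by answering $\bot$ to every keyed visit, and halt if the policy becomes undefined. Let $Y$ be the set of keys tried. The real and simulated runs agree until a location with key $\tau$ is chosen. By Proposition 5, the real run visits such a location with probability at most

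$$Dn/W+2/D\le1/4.$$

Suppose it visits no such location. In (c), the objective is zero. In (d), the objective is the number of visits, which is less than $D$. In (b), every hypothesis with the same secret and the same core observations remains consistent. These hypotheses form an affine subspace of dimension at least $n-2D-w$, which is positive by (3). Thus the value is below $Q$ in all three cases. ∎

*Proof of Theorem 1.* In families (a), (b) and (c), we have $n-1\le\Lambda\le2n$. In family (d), we have $(D-1)\ln D\le\Lambda\le D\ln D$. By (3), for $D\ge16$ there is an absolute constant $c_0\ge1$ such that

$$B\le(vw)^{c_0},\qquad n\le D(vw)^{c_0},\qquad D\le\Lambda\le D(vw)^{c_0},\qquad |X|\le D^9(vw)^{c_0}.$$

Let $D$ be the least power of two that is at least $v^{4c_0/\epsilon}$. The reduction then takes polynomial time. By padding $F$, we may assume that $v$ is sufficiently large. Since $w=3\log D$, we obtain $(vw)^{c_0}\le D^{\epsilon/3}$. Hence the assumptions of Lemma 4 hold, $|X|\le\Lambda^{10}$, and

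$$B\Lambda^{1-\epsilon}\le D^{\epsilon/3+(1+\epsilon/3)(1-\epsilon)}\le D^{1-\epsilon/3}\le D/16.\tag{5}$$

If $F$ is true, Lemma 4 gives case 1. If $F$ is false, every covering policy has expected cost at least $(3/4)(D/2)>D/16$, which gives case 2. Deciding the truth of $F$ is PSPACE-complete, so hardness follows.

For membership, compute the optimal cost summed over all $2^n$ hypotheses by depth-first recursion over histories, also recording the current location on paths. The depth is at most $|X|$, Proposition 1 supplies the number of hypotheses at each history, and all numbers have polynomially many bits. Comparing the optimal expected cost with $B$ distinguishes the two cases in polynomial space. ∎

*Proof of Corollaries 1 and 2.* Apply the reduction with $\epsilon/2$ in place of $\epsilon$. Since $|X|\le\Lambda^{10}$, a ratio of $O(\alpha)$ is at most $\Lambda^{1-\epsilon/2}$ for large $v$.

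Given a policy, perform the following test. Draw $z$ uniformly, simulate the policy, and accept if it reaches $Q$ at cost less than $D/2$. Reject if it names an invalid or repeated location. If $F$ is false, every policy passes with probability at most $1/4$, by Lemma 4. If $F$ is true, a policy with the assumed ratio has expected cost at most $D/16$, by (5). It passes with probability at least $7/8$, by Markov's inequality.

Testing the planner of Corollary 1 decides $F$ in $\mathrm{BPP}^{\mathcal A}$. For an NP oracle, the collapse follows from $\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. For Corollary 2, Merlin sends the circuit and Arthur runs the test. ∎

*Proof of Proposition 6.* Consider policies that make at most $k$ visits and then, if the class is still unknown, read all remaining plain locations. A depth-$k$ recursion finds the best such policy in time $|X|^{O(k)}$.

One such policy follows $\pi^*$ for up to $k$ visits. By Markov's inequality, it needs the plain locations with probability at most $C(\pi^*)/k$. Its expected cost is at most $(1+n/k)C(\pi^*)$. ∎

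## S.5 Analysis of the Planner

Let $C_\psi$ be the expected cost of running $\pi^*$ from the start, conditioned on the scenario extending $\psi$.

**Lemma 5.** *A round of Algorithm 1 that starts at $\psi$ takes polynomial time and costs at most $16\rho C_\psi$.*

*Proof.* The functions $a(S)=R(\psi_S)$ and $b(S)=p(\psi_S)$ are nonnegative, nonincreasing and supermodular. Their product has the same properties, because

$$a(S)b(S)-a(S+x)b(S+x)=[a(S)-a(S+x)]\,b(S)+a(S+x)\,[b(S)-b(S+x)]$$

is nonnegative and nonincreasing in $S$. Hence $g$ is monotone and submodular, with $g(\emptyset)=0$ and $g\le1$.

Run $\pi^*$ on $\bar\phi$. Stop when it terminates, or when its visited set $U$ first satisfies $p(\psi_U)\le p(\psi)/2$. Before each visit, the observations of this run have conditional probability greater than $1/2$ given $\psi$. The run is therefore well defined, and $\pi^*$ follows this whole path with conditional probability greater than $1/2$. The path costs at most $2C_\psi$, and closing it gives a tour of cost at most $4C_\psi$.

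At the stopping point, either the likelihood has halved or $R(\psi_U)=0$. In both cases $g(U)\ge1/2$. As long as $g(S)<1/4$, adding $U$ gains at least $1/4$. Each chosen tour therefore gains at least $1/(16\rho C_\psi)$ per unit cost. On sets, submodularity gives a single location of $U$ with at least this gain per unit cost.

The total gain is at most $1$, which proves the cost bound. Every chosen tour contains a new location, so there are at most $|X|$ of them. ∎

**Lemma 6.** *In every scenario, the number of rounds is $O(1+\log G)$ under MLB and $O(1+\log Q+\log_KQ)$ under MLRB.*

*Proof.* Each round multiplies $\Gamma$ by at most $3/4$. If all observations agree with $\bar\phi$, this follows from $g(S)\ge1/4$. Otherwise, some observation had conditional probability at most $1/2$, so the likelihood at least halves.

Under MLB, $\Gamma(\emptyset)=Q\le G$. At the start of a round $R(\psi)\ge1$, so $p(\psi)\ge1/G$ and $\Gamma(\psi)\ge1/G$. There are at most $1+2\log_{4/3}G$ rounds.

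Under MLRB, each round multiplies either $R$ or $p$ by at most $\sqrt{3/4}$. Consider all rounds but the last, each of which ends with $R\ge1$. At most $2\log_{4/3}Q$ of them are of the first kind. Any stretch containing five rounds of the second kind halves the likelihood, since $(3/4)^{5/2}<1/2$, and so divides $R$ by at least $K$. There are therefore fewer than $5(1+\log_KQ)$ rounds of the second kind. ∎

*Proof of Theorem 2.* Each round visits a new location, so the algorithm stops within $|X|$ rounds and covers $f$. For each $i$, the histories at which round $i$ starts describe disjoint events. By Lemma 5, the expected cost of that round is at most

$$16\rho\sum_\psi p(\psi)C_\psi\le16\rho\,C(\pi^*).$$

Summing over the rounds and applying Lemma 6 gives both bounds. ∎
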